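# Every Compact Metrizable Space Is Homeomorphic to the Set of Non-Variational Equilibria of a Two-Player Poisson Control Game

Claude

*Autonomous unpublished manuscript*

**Abstract:** The equilibrium set of the state-constrained Poisson control game of Hintermüller and Surowiec is studied. On a connected domain, this set is norm compact whenever a feasible strategy exists, and it contains exactly one variational equilibrium. Conversely, on the unit ball in dimension two or three, every nonempty compact metrizable space is shown to be homeomorphic to the set of remaining equilibria of a two-player game with strict uniform feasible responses. The quadratic objectives are the same for all spaces. Only the control regions, the $L^2$ control bounds, the source term and a Lipschitz obstacle vary. In these games the Moreau–Yosida path is constant and misses the entire prescribed set.

**Key words:** *generalized Nash equilibrium problem, state constraints, equilibrium set, universality, potential theory*

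**Mathematics Subject Classification:** *49K20, 91A10, 90C33, 31B05*

## 1 Introduction

Games with shared constraints often have many equilibria, while a numerical method returns only one. To judge such a method, one needs to know what the others can look like. Hintermüller and Surowiec [9] introduced a generalized Nash equilibrium problem (GNEP) governed by the Poisson equation, with pointwise bounds on controls and state. Under a constraint qualification, they obtained an equilibrium as a limit of Moreau–Yosida approximations. Later work has extended the existence theory and the algorithms [3, 4, 8, 10, 11]. We know of no description of the whole equilibrium set in function space.

Finite-dimensional theory suggests that this set should be simple. The equilibria of a convex quadratic game with finitely many linear constraints are described by a linear complementarity problem [14], so they form a finite union of polyhedra. For generic smooth data, manifold structure is studied in [7]. The closest results in the opposite direction concern finite games in mixed strategies. Datta [6] realized all real algebraic varieties by totally mixed equilibria. Balkenborg and Vermeulen [2] realized all nonempty compact semialgebraic sets as equilibrium sets, up to homeomorphism. There the payoffs encode the given set, which has finite dimension and finitely many components.

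We show that the game of [9] is subject to neither restriction, even with two players and fixed objectives. On the unit ball of $\mathbb R^2$ or $\mathbb R^3$, its equilibrium set can consist of one isolated point together with a copy of any nonempty compact metrizable space. All hypotheses of [9] hold, and the penalty method of that paper finds only the isolated point. We also prove that the equilibrium set on a connected domain is always compact. This determines exactly which spaces occur as its open-and-closed subsets and as its connected components.

Section 2 states the results and proves compactness. Section 3 constructs the game, and Section 4 determines all of its equilibria. Section 5 gives examples and describes what remains open.

We write $\|\cdot\|$ for the $L^2$ norm of a function or the total variation of a measure. We let $S=(-\Delta)^{-1}$ with homogeneous Dirichlet conditions, and we denote its kernel by $G$. For a domain $U$, the symbol $G_U$ denotes the Green function or operator, extended by zero, and $\omega_U^x$ denotes harmonic measure. Background on potential theory can be found in [1].

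## 2 The Equilibrium Set in Function Space

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded connected Lipschitz domain with the elliptic regularity assumed in [9]. In particular, $S:L^2(\Omega)\to C(\overline\Omega)$ is compact. The data for $i=1,\dots,N$ are:

- sets $B_i\subset\Omega$ of positive measure and numbers $\alpha_i>0$;
- functions $a_i,b_i,y_d^i,f\in L^2(\Omega)$ with $a_i<b_i$;
- an obstacle $\psi\in W^{1,r}(\Omega)$, $r>\max(2,d)$, with $\psi<0$ on $\partial\Omega$.

Put $U_i=\{u_i:a_i\le u_i\le b_i\}$, $U=\prod_iU_i$ and $y(u)=S(\sum_i\chi_{B_i}u_i+f)$. Given the other controls $u_{-i}$, player $i$ solves

$$\min\ J_i(u)=\tfrac12\|y(u)-y_d^i\|^2+\tfrac{\alpha_i}2\|u_i\|^2\quad\text{s.t.}\quad u_i\in U_i,\quad y(u)\ge\psi. \tag{2.1}$$

Let $E\subset L^2(\Omega)^N$ be the set of equilibria, with the norm topology. The *strict uniform feasible response* condition (SUFR) of [9] asks for an $\varepsilon_0>0$ such that each player can answer any admissible $u_{-i}$ with a control giving $y\ge\psi+\varepsilon_0$.

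The strongly convex function

$$\Phi(u)=\tfrac12\|y(u)\|^2+\sum_i\Big(\tfrac{\alpha_i}2\|u_i\|^2-(y_d^i,S\chi_{B_i}u_i)\Big)$$

is a potential in the sense of [12], since $J_i-\Phi$ does not depend on $u_i$. This reduction is known, cf. [10]. The minimizer of $\Phi$ over the feasible strategies is the unique *variational equilibrium* $u^V\in E$. The Moreau–Yosida game replaces the state constraint by the penalty $\frac\gamma2\|(\psi-y)_+\|^2$. Its only equilibrium is the minimizer over $U$ of $\Phi$ plus this penalty.

**Theorem 2.1 (Compactness).** *If a feasible strategy exists, then $E$ is nonempty and compact.*

*Proof.* We have $u^V\in E$. Let $u^n\in E$. Along a subsequence, $u^n\rightharpoonup u$ and the states converge uniformly, so $u$ is feasible. Fix $i$.

Suppose $y(b_i,u_{-i})>\psi$ on $\overline\Omega$. If $v$ is a feasible response to $u_{-i}$ and $0<t<1$, then $(1-t)v+tb_i$ is a feasible response to $u^n_{-i}$ for large $n$. Letting $n\to\infty$ and then $t\to0$ gives $\limsup J_i(u^n)\le J_i(v,u_{-i})$. By weak lower semicontinuity, $u_i$ is optimal. Taking $v=u_i$ gives $\|u_i^n\|\to\|u_i\|$, and hence strong convergence.

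Otherwise $y(b_i,u_{-i})=\psi$ at an interior point. Since $G>0$, every feasible response to $u_{-i}$ equals $b_i$ on $B_i$. Outside $B_i$, each $u_i^n$ is the projection of $0$ onto $[a_i,b_i]$. Thus $u_i$ is optimal, and

$$\int_{B_i}(b_i-u_i^n)^2\le\int_{B_i}(b_i-a_i)(b_i-u_i^n)\to0.\qquad\square$$

Under SUFR, each problem (2.1) has a Slater point. By the multiplier rule for convex state-constrained problems, cf. [5], a feasible $u$ is an equilibrium if and only if there are finite measures $\lambda_i\ge0$, supported on $\{y=\psi\}$, such that

$$u_i=\operatorname{Proj}_{[a_i,b_i]}(\chi_{B_i}p_i/\alpha_i),\qquad p_i=S(y_d^i-y+\lambda_i). \tag{2.2}$$

Following Rosen [13], we call $u$ *normalized* if the $\lambda_i$ can be taken as positive multiples of one measure.

**Theorem 2.2 (Universality).** *Let $\Omega$ be the unit ball of $\mathbb R^d$, $d\in\{2,3\}$. There is an $\alpha>0$ with the following property. For every nonempty compact metrizable space $Z$, there is a game (2.1) with*

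$$N=2,\qquad y_d^1=y_d^2=0,\qquad\alpha_1=\alpha_2=\alpha,\qquad\psi\ \text{Lipschitz},$$

*which satisfies SUFR and for which:*

*(a) $E\setminus\{u^V\}$ is homeomorphic to $Z$;*

*(b) $y(u^V)>\psi$, and $u^V$ is the only equilibrium of the Moreau–Yosida game for every $\gamma>0$;*

*(c) all other equilibria have state $y=0$, and none of them is normalized.*

Two is the least possible number of players, since a single player has a unique optimal control. The two theorems immediately give the following.

**Corollary 2.3.** *As the game ranges over (2.1), the open-and-closed subsets of $E$ are, up to homeomorphism, exactly the compact metrizable spaces. The connected components of $E$ are exactly the nonempty compact connected metrizable spaces. Both statements remain true for two-player games satisfying SUFR.*

## 3 The Construction

The mechanism is as follows. When player 1 raises its control on a certain shell, player 2 overreacts and the state falls. At full strength the state touches the obstacle at the origin, which prevents player 1 from withdrawing. This contact forces further control bounds to be active. Those bounds confine the adjoint state of player 1, in the relevant regions, to the closed convex hull of a family indexed by $Z$. The response of player 2 then excludes proper mixtures. This last step uses the equality case of Jensen's inequality, a device familiar from Young measures.

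From now on $\Omega$ is the unit ball, $\Gamma(r)$ is the fundamental solution of $-\Delta$, and

$$g=G(\cdot,0),\qquad R=\{|x|<1/2\}.$$

Radial functions are also written as functions of $r=|x|$. We use three facts about a finite signed measure $\mu$ on $\Omega$.

**(P1)** If a domain $Q\subset\Omega$ is regular for the Dirichlet problem, $x\in Q$ and $S|\mu|(x)<\infty$, then $S|\mu|$ is $\omega_Q^x$-integrable and
$$S\mu(x)=\int S\mu\,d\omega_Q^x+G_Q\mu(x).$$

**(P2)** If $S\mu$ is constant a.e. in a ball, it has the same value at every boundary point $\xi\in\Omega$ of the ball with $S|\mu|(\xi)<\infty$.

**(P3)** If $S\mu\le0$ a.e. in a ball whose boundary contains $\xi\in\Omega$, then $\mu(\{\xi\})\le0$.

The first is the Poisson–Jensen formula. For the other two, average $S\mu$ over balls of radius $r\to0$ that are internally tangent at $\xi$. The averaged kernel is bounded by $2^dG(\xi,\cdot)$ and by $C\Gamma(r)$. Dominated convergence gives (P2) and, after division by $\Gamma(r)$, (P3).

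**Lemma 3.1 (Overreaction).** *There is a $c=c(d)>0$ such that, for every $0<\varepsilon<g(1/2)$, there are $\alpha,\beta\in[c,1/c]$, a radial shell $W\subset\{1/4<|x|<1/2\}$ and radial functions $w,q$ on $R$ with these properties:*

*(i) $q\in H_0^2(R)$, $-\alpha\Delta q=w$ and $-\Delta w+q=\beta\delta_0$. Moreover $|w-\beta g|\le1/c$, and $w$ has the Cauchy data of $g-\varepsilon/2$ on $\partial R$.*

*(ii) $w<0$ on $W$ and $\int_Ww\le-c$.*

*(iii) The solution of $y^0=S(m^0-\chi_W)$, $m^0=-\alpha^{-1}\chi_RSy^0$ satisfies $y^0\ge cg$ outside $R$.*

*Proof.* Put $\alpha=1/(4k^4)$ and $\zeta=(1-\mathrm i)k$. The system $\Delta w=q$, $-\alpha\Delta q=w$ is equivalent to $\Delta X=\zeta^2X$ for $X=w+\mathrm i\sqrt\alpha\,q$. The regular radial solution with $I(0)=1$ is $I(r)=I_0(\zeta r)$ for $d=2$ and $I(r)=\sinh(\zeta r)/(\zeta r)$ for $d=3$. As $k\to\infty$, uniformly on $[1/4,1/2]$,

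$$I(r)=c_d(\zeta r)^{(1-d)/2}e^{\zeta r}(1+o(1)),\qquad I'/I=\zeta(1+o(1)).$$

Let $X$ be the radial solution on $R\setminus\{0\}$ with the Cauchy data of $g-\varepsilon/2$. Then $-\Delta X+\zeta^2X=\beta\delta_0$, and Green's formula gives

$$\beta=|\partial R|\,(XI'-IX')(1/2).$$

Hence $\arg\beta=-k/2+\text{const}+o(1)$, uniformly in $\varepsilon$. For a fixed large $k_0$, we can therefore choose $k\in[k_0,k_0+6\pi]$ with $\beta>0$. Since $\Delta(X-\beta g)\in L^2$, we have $X-\beta g\in H^2(R)$. This gives the equations in (i).

In the variable $s=k(r-1/2)$, the quotient $X/X(1/2)$ tends to $\cosh((1-\mathrm i)s)$, uniformly on $[-\pi,0]$. The real part of this limit is $\cosh s\cos s$. Thus $w<0$ on $W=\{-\pi\le s\le-3\pi/4\}$ if $k_0$ is large.

For (iii), let $v$ solve $v+\alpha^{-1}S^2\chi_Rv=1$. Radial symmetry and duality give

$$y^0=g\int(m^0-\chi_W)=-g\int_Wv\quad\text{outside }R.$$

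On $R$, the function $Y=v+\mathrm i\alpha^{-1/2}S\chi_Rv$ is a multiple of $I$. Outside $R$ we have $S\chi_Rv=g\int_Rv$, where

$$\int_Rv=\|\chi_Rv\|^2+\alpha^{-1}\|S\chi_Rv\|^2>0.$$

So at $r=1/2$ we have $\operatorname{Im}Y>0$ and $\operatorname{Im}Y'=(g'/g)\operatorname{Im}Y$. Together with $Y'=\zeta Y(1+o(1))$, this forces $\arg Y(1/2)\to\pi/4$. Consequently $v/|Y(1/2)|\to e^s\cos(\pi/4-s)$, which is negative on $W$.

The uniform constant $c$ exists by continuity in $(k,\varepsilon)\in[k_0,k_0+6\pi]\times[0,g(1/2)]$. $\square$

We fix a small $\varepsilon>0$. All smallness requirements below depend only on $d$, so $\alpha$ is independent of $Z$. Put

$$\Omega_0=\{g>\varepsilon\},\qquad V_1=\{g>1/\varepsilon\},\qquad V_2=\{2\varepsilon<g<3\varepsilon\}.$$

Choose disjoint closed balls $T_0,T_1,\dots$ in $\{0<g<\varepsilon/3\}$ with collinear centers, such that $T_k$ shrinks to a point $x_\infty\in\partial T_0$. On a ball $T$ of radius $r$, the kernel of $G_T^2$ is at most $Cr^{4-d}$. We may therefore take the radii so small that

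$$\|G_{T_k}^2\varphi\|_\infty\le\frac{\alpha}{8|T_k|}\int_{T_k}|\varphi|\quad\text{for all }\varphi\in L^1(T_k). \tag{3.1}$$

Let $F=\bigcup_kT_k$ and $O=\Omega\setminus(\overline\Omega_0\cup F)$. The set $O$ is connected, and it is regular by the exterior ball condition. Put $H=G_O$.

For $k\ge1$, let $h_k\in C(\overline\Omega)$ be harmonic in $O$, equal to $1$ on $T_k$, and zero elsewhere outside $O$. Define $h$ in the same way with $\overline\Omega_0$ in place of $T_k$. The function $h_k$ is superharmonic near $T_k$ and subharmonic off $T_k$. Hence $h_k=S\mu_k$ for a finite signed measure $\mu_k$ on $\partial O\cap\Omega$.

Choose a ball $D\Subset O\cap\{g<\varepsilon/3\}$ with center $x_1$. Extend $q$ by zero, and extend $w$ by

$$w=g-\varepsilon/2\ \text{ on }\Omega_0\setminus R,\qquad w=\tfrac\varepsilon2\big(h-\eta_0H(\cdot,x_1)\big)\ \text{ on }\Omega\setminus\Omega_0 .$$

The quotient $H(\cdot,x_1)/h$ is bounded outside each neighborhood of $x_1$, by the maximum principle. Near $x_1$ it has negative radial derivative. So for small $\eta_0>0$, the set $D_-=\{w<0\}\cap O$ is a domain compactly contained in $D$. Its boundary $\Sigma=\{w=0\}\cap O$ is a real-analytic radial graph about $x_1$. With $D_+=D\setminus\overline{D_-}$, we have

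$$w>0\text{ on }V_1\cup V_2\cup D_+,\qquad w<0\text{ on }W\cup D_-,\qquad w=0\text{ on }F. \tag{3.2}$$

**Lemma 3.2 (A Weighted Identity).** *We have $w=S(\beta\delta_0-\rho-q)$, where $\rho\ge0$ is a finite measure with support*

$$A_0=\partial\Omega_0\cup\bigcup_k\partial T_k\cup\{x_1\}.$$

*Moreover $q(0)>0$, and every $y=S\sigma$ with $\sigma\in L^2(\Omega)$ satisfies*

$$\beta y(0)=\int y\,d\rho+\int w\,\big(\sigma+\alpha^{-1}\chi_RSy\big). \tag{3.3}$$

*In particular, $y^0(0)\ge c^2$.*

*Proof.* Near $\partial\Omega_0$ we have $w\ge\frac34g-\frac\varepsilon4$, with equality on $\partial\Omega_0$. Inside $\Omega_0$ this is explicit. Outside, it follows from the maximum principle on $\{\varepsilon/3<g<\varepsilon\}$. Near $F$ we have $w\ge0$, with equality on $F$.

Thus a harmonic function touches $w$ from below at every point of these spheres, so $w$ is subharmonic near them. By the strong minimum principle, it is not harmonic near any of their points. Together with the pole at $x_1$, this proves the first claim.

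Testing with $q$ gives $\beta q(0)=\alpha^{-1}\|\chi_Rw\|^2+\|q\|^2>0$. Testing with $y$ and using $q=\alpha^{-1}S\chi_Rw$ gives (3.3). For $y^0$, this yields $\beta y^0(0)\ge-\int_Ww\ge c$. $\square$

We now encode $Z$. Fix a metric on $Z$ and a point $x'\in D_+$. Let $(z_k,t_k)_{k\ge2}$ enumerate all pairs of a point from a countable dense subset of $Z$ and a positive rational. For $k\ge2$, let $s_k(z)$ be a small positive multiple of $t_k-\operatorname{dist}(z,z_k)$, chosen so that $\sum\|s_k\|_\infty(1+\|\mu_k\|)<\infty$. Then

$$z\ne\tilde z\quad\Longrightarrow\quad s_k(z)>0>s_k(\tilde z)\ \text{ for some }k. \tag{3.4}$$

Put $s_0=0$. Since $h_1(x')>0$, we can choose a continuous $s_1\ge0$ such that

$$\sum_{k\ge1}(s_k(z))_+\,h_k(x')=c_*\quad\text{is independent of }z. \tag{3.5}$$

After a common rescaling, $|s_k|\le1$ for all $k$.

The next two results show that pointwise bounds can describe the closed convex hull of a suitable perturbation of the family $\sum s_k(z)h_k$. Fix $x_*\in\Sigma$ and let $\Sigma'=\Sigma\setminus\{x_*\}$. By a *test* we mean a finite linear combination of point evaluations on $\Sigma'$.

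**Lemma 3.3 (Reducing a Test to One Evaluation).** *Let $K\subset\Omega\setminus\Sigma$ be compact, $\ell$ a test, $x\in\Sigma'$ and $\eta>0$. There are $m\ge1$, a test $\tilde\ell$, and distinct points $\xi_1,\dots,\xi_m\in D_+\setminus K$ within distance $\eta$ of $x$, such that for all finite signed measures $\mu$ on $K$:*

*(i) $|(\ell-\tilde\ell)(S\mu)|\le\eta\|\mu\|$;*

*(ii) $\tilde\ell(H(\cdot,\xi_i))=0$ for each $i$;*

*(iii) there are numbers $\kappa_i(\mu)$, linear in $\mu$ and with $|\kappa_i(\mu)|\le\eta\|\mu\|/m$, such that $S\mu+\sum_i\kappa_i(\mu)H(\cdot,\xi_i)$ vanishes at all evaluation points of $\tilde\ell$ except possibly one fixed point.*

*Proof.* The set $\Sigma'$ is analytically diffeomorphic to $\mathbb R^{d-1}$. Polynomial interpolation therefore gives an analytic curve $\gamma:\mathbb R\to\Sigma'$ through the evaluation points of $\ell$, with $\gamma(0)=x$ and $|\gamma'(0)|=1$. Let $D_jv$ be the $j$th Taylor coefficient of $v\circ\gamma$ at $0$.

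If $D_jS\mu=0$ for all $j$, then $\ell(S\mu)=0$ by analyticity. By the Hahn–Banach theorem in $C(K)$, some $\mathcal L=\sum_{j=0}^ml_jD_j$ satisfies $|(\ell-\mathcal L)(S\mu)|\le\eta\|\mu\|/2$. We may assume $m\ge1$ and $l_m\ne0$.

Let $\mathbf n$ be the outer normal of $D_-$ at $x$, and put $\xi(\theta)=x+r(\cos\theta\,\gamma'(0)+\sin\theta\,\mathbf n)$. Let $P_j$ be the Chebyshev polynomials if $d=2$ and the Legendre polynomials if $d=3$. Their generating functions give, as $r\to0$ and uniformly in $\theta$,

$$D_jH(\cdot,\xi(\theta))=\Lambda_j(r)\big(P_j(\cos\theta)+o(1)\big).$$

Here $\Lambda_0=\Gamma(r)$, and $\Lambda_j$ is a positive multiple of $r^{2-d-j}$ for $j\ge1$. In particular $\Lambda_j\to\infty$, and $\Lambda_j/\Lambda_m\to0$ for $j<m$.

We place the sources near the Gauss quadrature nodes. Choose disjoint compact intervals $\Theta_1,\dots,\Theta_m\subset(0,\pi)$ such that $P_m(\cos\theta)$ has opposite signs at the ends of each. The matrices $(P_j(\cos\theta_i))_{0\le j<m,\,1\le i\le m}$ with $\theta_i\in\Theta_i$ have uniformly bounded inverses.

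Fix $r$ small. Let $D_j^tv$ be the divided difference of $v\circ\gamma$ at $0,t,\dots,jt$, and put $\tilde\ell=\sum l_jD_j^t$. For sufficiently small $t>0$, property (i) holds and $\tilde\ell(H(\cdot,\xi(\theta)))$ changes sign on each $\Theta_i$. A zero $\theta_i\in\Theta_i$ gives a point $\xi_i=\xi(\theta_i)\in D_+$ satisfying (ii).

Finally, solve

$$\sum_i\kappa_iD_j^tH(\cdot,\xi_i)=-D_j^tS\mu,\qquad0\le j<m.$$

After division of row $j$ by $\Lambda_j$, the inverse matrix is bounded independently of $r$. The right-hand side is then $o(1)\|\mu\|$ as $r\to0$. This gives the bound in (iii). The equations say that the corrected function vanishes at $\gamma(0),\dots,\gamma((m-1)t)$, which leaves only $\gamma(mt)$. $\square$

Put $K_0=\overline\Omega_0\cup F\cup\{x_1\}$. By (P1) and symmetry, $H(\cdot,\xi)=S(\delta_\xi-\omega^\xi)$ for $\xi\in O$, where $\omega^\xi=\omega_O^\xi|_\Omega$ is carried by $A_0$.

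**Proposition 3.4 (Pointwise Description of a Convex Hull).** *There are distinct points $\xi_j\in D_+\setminus\{x'\}$ with $\xi_j\to x_*$, and functions $\kappa_j\in C(Z)$ with $\sum\|\kappa_j\|_\infty<\infty$, such that the family*

$$\pi_z=\sum_{k\ge1}s_k(z)h_k+\sum_j\kappa_j(z)H(\cdot,\xi_j)$$

*has the following property. Let $\pi=S\mu+\sum_jc_jH(\cdot,\xi_j)$, where $\mu$ is a finite signed measure on $K_0$ and $|c_j|\le\|\kappa_j\|_\infty$. If*

$$\min_z\pi_z\le\pi\le\max_z\pi_z\quad\text{on }\Sigma', \tag{3.6}$$

*then $\pi=\int\pi_z\,d\mathsf P(z)$ on $\Sigma'$ for some probability measure $\mathsf P$ on $Z$.*

*Proof.* Fix a countable dense set $\mathcal D\subset\Sigma'$. Let $(\ell_n)$ list every test on $\mathcal D$ with rational coefficients infinitely often. We add the sources in stages, starting from $\pi_z^0=\sum s_k(z)h_k$.

Before stage $n$, the function $\pi_z^{n-1}$ is the potential of a measure on the union $K_{n-1}$ of $K_0$ and the earlier sources. This measure depends continuously on $z$ in total variation. Choose $x\in\Sigma'$ within distance $1/n$ of $x_*$ that is not an evaluation point of

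$$\ell_1,\dots,\ell_n,\ \tilde\ell_1,\dots,\tilde\ell_{n-1}. \tag{3.7}$$

Apply Lemma 3.3 to $K_{n-1}$, $\ell_n$ and $x$. This gives $\tilde\ell_n$, new sources, and the corrected functions $\pi_z^n$.

We take $\eta\le1/n$ so small that the new sources avoid $x'$ and the sum of their norms $\|\kappa_j\|_\infty$ is at most $2^{-n}$. We also require

$$\sum_{j\text{ new}}\|\kappa_j\|_\infty\,|\ell|(H(\cdot,\xi_j))\le2^{-n}$$

for every test $\ell$ in (3.7), where $|\ell|$ has the absolute values of the coefficients of $\ell$.

Now let $\pi$ be as stated, and let $\pi^n$ be its truncation after stage $n$. The tail bounds and parts (i) and (ii) of Lemma 3.3 give

$$\ell_n(\pi)=\ell_n(\pi^{n-1})+o(1)=\tilde\ell_n(\pi^{n-1})+o(1)=\tilde\ell_n(\pi^n)+o(1)=\tilde\ell_n(\pi)+o(1).$$

The same holds for $\pi_z$, uniformly in $z$. Write $\tilde\ell_n=\sum_xe_x\delta_x$. By (3.6), the tail bound and Lemma 3.3(iii),

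$$\tilde\ell_n(\pi)\le\sum_x\max_ze_x\pi_z(x)=\sum_x\max_ze_x\pi_z^n(x)+o(1)=\max_z\tilde\ell_n(\pi_z^n)+o(1).$$

The last equality holds because at most one summand is nonzero.

Thus $\ell(\pi)\le\max_z\ell(\pi_z)$ for every rational test on $\mathcal D$. The barycenters $\int\pi_z\,d\mathsf P$ form a compact convex subset of $\mathbb R^{\mathcal D}$. By separation, this set contains $\pi|_{\mathcal D}$. Continuity extends the equality to $\Sigma'$. $\square$

We can now define the game. Put

$$\vartheta_z=-\sum_{k\ge1}(s_k(z))_+h_k,\qquad\lambda_2^*=\sum_{k\ge1}\|s_k\|_\infty|\mu_k|,\qquad\lambda_1^*=\lambda_2^*+\sum_j\|\kappa_j\|_\infty(\delta_{\xi_j}+\omega^{\xi_j}).$$

Then $|\Delta\pi_z|\le\lambda_1^*$ and $|\Delta\vartheta_z|\le\lambda_2^*$ as measures.

We use large constants $L_2$, $L_1$ and $M$, chosen in this order after $\varepsilon$. Let

$$\tau=1/M,\qquad p_1^*=\tfrac32Mg+\tau S\lambda_1^*,\qquad p_2^*=\tau S\lambda_2^*.$$

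The table lists the pieces of $B_i$, a reference control $u_i^*\in L^2$, and the permitted range of $\sigma_i=u_i-u_i^*$. This determines $a_i$ and $b_i$ on $B_i$.

| Player $i$ | Piece of $B_i$ | $\alpha u_i^*$ | Range of $\sigma_i$ |
|---|---|---|---|
| 1 | $W$ | $Mg$ | $[-1,0]$ |
| 1 | $V_1$ | $2Mg$ | $[0,L_1]$ |
| 1 | $V_2$ | $3Mg$ | $[0,L_1]$ |
| 1 | $D_+$ | $p_1^*+\tau\max_z\pi_z$ | $[0,\tau]$ |
| 1 | $D_-$ | $p_1^*+\tau\min_z\pi_z$ | $[-\tau,0]$ |
| 1 | $F$ | $p_1^*$ | $[0,2\tau/\alpha]$ |
| 2 | $R$ | $p_2^*$ | $[-L_2,L_2]$ |
| 2 | $D_+$ | $p_2^*+\tau\max_z\vartheta_z$ | $[0,\tau]$ |
| 2 | $F$ | $p_2^*$ | $[-2\tau/\alpha,2\tau/\alpha]$ |

Outside $B_i$ we use the bounds $\pm1$. Optimal controls vanish there, and we set $\sigma_i=0$ there. Let $f=-\sum_i\chi_{B_i}u_i^*$, so that $y=S(\sigma_1+\sigma_2)$.

Define the compact sets

$$A'=A_0\cup\{x_*\}\cup\{\xi_j:j\ge1\},\qquad A=A'\cup\{0\}.$$

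The $\sigma_i$ are uniformly bounded, so all states lie in $C^1(\overline\Omega)\cap H^2(\Omega)$ and have a common Lipschitz constant $\Lambda$. Put

$$\psi=-(\Lambda+1)\operatorname{dist}(\cdot,A).$$

Then $y-\psi\ge\min_Ay+\operatorname{dist}(\cdot,A)$. Hence the state constraint is equivalent to $y\ge0$ on $A$, and contact can occur only in $A$.

SUFR holds for large $L_1$ and $M$. Player 1 can use $\sigma_1=L_1\chi_{V_1}$. Player 2 can use $\sigma_2=2\chi_R$, since $W\subset R$.

## 4 The Equilibria of the Constructed Game

For $z\in Z$, let $u^z$ be the strategy that vanishes outside the control regions and has

$$\sigma_1=-\sigma_2=\frac\tau\alpha\sum_k(s_k(z))_+\chi_{T_k}.$$

**Lemma 4.1 (The Prescribed Equilibria).** *The map $z\mapsto u^z$ is a homeomorphism of $Z$ onto a subset of $E$, and $y(u^z)=0$.*

*Proof.* The map is continuous, and it is injective by (3.4). The state is clearly zero. The measures

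$$\lambda_1=\tfrac32M\delta_0+\tau(\lambda_1^*-\Delta\pi_z),\qquad\lambda_2=\tau(\lambda_2^*-\Delta\vartheta_z)$$

are nonnegative and supported in $A$. They give $p_1=p_1^*+\tau\pi_z$ and $p_2=p_2^*+\tau\vartheta_z$.

On $\Omega_0$ we have $\pi_z=\vartheta_z=0$. For large $M$, this gives $Mg\le p_1\le2Mg$ on $W\cup V_1\cup V_2$. On $T_k$ we have $\pi_z=s_k(z)$ and $\vartheta_z=-(s_k(z))_+$. Condition (2.2) now follows from the table, row by row. $\square$

To exclude other equilibria, we need some estimates. Below, $C$ and $C_0$ depend only on $d$. For an admissible strategy, write

$$m=\chi_R\sigma_2,\quad v_0=\chi_W(\sigma_1+1),\quad v_1=\chi_{V_1}\sigma_1,\quad v_2=\chi_{V_2}\sigma_1,\quad r_j=\int gv_j,\quad n=1+\|m\|.$$

Then $v_j\ge0$ and

$$y=S(-\chi_W+v_0+v_1+v_2+m+\sigma'),$$

where $\sigma'$ is supported in $\overline D\cup F$. We take $M$ so large that $|\sigma'|\le\varepsilon$ everywhere and $p_2^*\le\varepsilon$ on $R$.

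By Harnack's inequality, $G(x,\xi)$ is comparable to $g(x)$ for $x\in A'$ and $\xi\in R$. Therefore

$$S(-\chi_W+m+\sigma')\ge-C_0n\ \text{ at }0,\qquad S(-\chi_W+m+\sigma')\ge-C_0ng\ \text{ on }A'. \tag{4.1}$$

The radial functions $e_j=\chi_{V_j}/\int_{V_j}g$ satisfy $Se_j(0)=1$, and $Se_2\ge g/(3\varepsilon)$ on $A'$. We also have

$$|S^2\varphi|\le C\|\varphi\|\,S1\le C\|\varphi\|\min(1,g). \tag{4.2}$$

As a function of $(v_0,v_1,v_2)$, the cost $J_1$ equals a constant plus $M(r_0+2r_1+3r_2)$ plus terms bounded independently of $M$. For large $M$, optimality against a deviation $(v_0',v_1',v_2')$ thus implies

$$r_0+2r_1+3r_2\le r_0'+2r_1'+3r_2'+\varepsilon. \tag{4.3}$$

**Lemma 4.2 (A Priori Bounds).** *Let $u$ be an equilibrium with multipliers $\lambda_1,\lambda_2$. Then $n\le C$ and*

$$\int_Rw\,(m+\alpha^{-1}Sy)\ge\tfrac12q(0)\,\lambda_2(\{0\}). \tag{4.4}$$

*If $\lambda_2(\{0\})=0$, then $\alpha m=p_2-p_2^*$ on $R$.*

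*Proof.* Player 2 may replace $m$ by $2\chi_R$. By (4.2), the part of $J_2$ that is linear in $m$ has norm at most $C(1+\varepsilon r_1+r_2)$. The quadratic part is at least $\frac\alpha2\|m\|^2$. Comparing costs gives

$$n\le C(1+\varepsilon r_1+r_2).$$

By (4.1), player 1 may deviate to $(0,\ C_0ne_1,\ 3\varepsilon C_0ne_2)$. Then (4.3) gives $r_1+r_2\le Cn$. Player 1 may also deviate to $(v_0,\ (r_1+r_2)e_1,\ 3\varepsilon C_0ne_2)$, since this does not decrease $y(0)$. That gives $r_2\le C\varepsilon n$. Both deviations respect the control bounds, because $n\le CL_2$ and $L_1$ is chosen after $L_2$.

Hence $n\le C(1+\varepsilon n)$, and so $n\le C$ for small $\varepsilon$. It follows that $\|\sigma_1+\sigma_2\|_{L^1}\le C$. The kernel of $S^2$ is bounded, so $|Sy|\le C$.

Let $t=\lambda_2(\{0\})$ and $t'=\int_{A'}g\,d\lambda_2$. On $R$ we have $C^{-1}(t+t')\le S\lambda_2\le tg+Ct'$ and

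$$m=\operatorname{Proj}_{[-L_2,L_2]}\big(\alpha^{-1}(S\lambda_2-Sy-p_2^*)\big).$$

For large $L_2$, the bound $\|m\|\le C$ forces $t+t'\le C$. Consequently

$$m=\alpha^{-1}(p_2-p_2^*)-\theta,\qquad0\le\theta\le\alpha^{-1}tg\,\chi_{\{g>L_2/C\}}.$$

This proves the last claim. Since $q=\alpha^{-1}S\chi_Rw$ vanishes on $A'$, the left side of (4.4) equals $q(0)t-\int_Rw\theta$. As $wg\in L^1(R)$, we have $|\int_Rw\theta|\le q(0)t/2$ for large $L_2$. $\square$

**Proposition 4.3 (No Atom at the Origin).** *The minimizer of $\Phi$ over $U$ satisfies $y>\psi$ and hence equals $u^V$. An equilibrium with $\lambda_1(\{0\})=0$ equals $u^V$.*

*Proof.* First consider any admissible strategy with $r_0+r_1+r_2\le C\varepsilon$. Let $\hat m$ minimize $J_2$ over all $m\in L^2(R)$, with the other controls fixed and no constraints. Let $\hat y$ be the resulting state. Then

$$(\alpha+\chi_RS^2\chi_R)(\hat m-m^0)=-\chi_R\big(S^2(v_0+v_1+v_2+\sigma')+p_2^*\big).$$

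By duality and (4.2), $\|\hat m-m^0\|\le C\varepsilon$. Since $v_j\ge0$, Lemmas 3.1 and 3.2 give

$$\hat y\ge(c-C\varepsilon)g>0\ \text{ on }A',\qquad\hat y(0)\ge c^2-C\varepsilon>0.$$

Also $\|\Delta\hat y\|_{L^1}\le C$, so $|\hat m|=\alpha^{-1}|S\hat y+p_2^*|\le C\le L_2$ on $R$. Thus $\hat m$ is feasible. If player 2 is responding optimally, with or without the state constraint, then $m=\hat m$ and $y>\psi$.

At the minimizer of $\Phi$ over $U$, both players respond optimally without the state constraint. The deviation $(0,0,0)$ in (4.3) gives $r_0+r_1+r_2\le\varepsilon$. This proves the first claim.

Now let $u$ be an equilibrium with $\lambda_1(\{0\})=0$. By (2.2), $u_1$ remains optimal if $y\ge0$ is required only on $A'$. The deviation $(0,0,3\varepsilon C_0ne_2)$ and Lemma 4.2 give $r_0+r_1+r_2\le C\varepsilon$. Hence $y>\psi$, both multipliers vanish, and $u$ minimizes $\Phi$ over $U$. $\square$

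**Proposition 4.4 (An Atom at the Origin).** *If an equilibrium $u$ has $\lambda_1(\{0\})>0$, then $\lambda_2(\{0\})=0$ and $u=u^z$ for some $z\in Z$.*

*Proof.* Put $\pi=(p_1-p_1^*)/\tau$ and $\vartheta=(p_2-p_2^*)/\tau$.

*Step 1: the state vanishes outside $F$.* Complementarity gives $y(0)=0$. By (3.3) and (4.4),

$$0\ge\int y\,d\rho+\tfrac12q(0)\lambda_2(\{0\})+\int w\sigma_1+\int_{D_+}w\sigma_2.$$

By feasibility, (3.2) and the table, every integrand is nonnegative. Hence

$$y=0\text{ on }A_0,\qquad\lambda_2(\{0\})=0,\qquad\sigma_1=0\text{ off }F,\qquad\sigma_2=0\text{ on }D_+. \tag{4.5}$$

So $y$ is harmonic in the connected set $\Omega\setminus(\overline R\cup F)$. It vanishes on $\partial O$, hence in $O$, and hence in that whole set.

Let $B$ be $R$ or one of the $T_k$. Then $y\chi_B\in H^2(\Omega)$, and this function vanishes on $A$. Since $\tau\vartheta=S(\lambda_2-\tau\lambda_2^*-y)$, we obtain

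$$\int_B\Delta y=0,\qquad\tau\int_B(-\Delta y)\,\vartheta=-\int_By^2. \tag{4.6}$$

On $R$, Lemma 4.2 gives $-\Delta y=\tau\vartheta/\alpha$. Thus (4.6) forces $y=\vartheta=0$ on $R$. The function $\vartheta$ is then harmonic in $\Omega_0$, so it vanishes there.

*Step 2: the first adjoint state comes from a mixture.* Write $\pi=S\nu$. The measure $\nu$ is carried by $K_0\cup\{x_*\}\cup\{\xi_j:j\ge1\}$. By (4.5) and (2.2),

$$\pi\le\max_z\pi_z\ \text{ a.e. in }D_+,\qquad\pi\ge\min_z\pi_z\ \text{ a.e. in }D_-.$$

These functions are continuous near each point of $\Sigma'$, so (3.6) holds.

Since $\max_z\pi_z\le S\lambda_1^*$, fact (P3) gives $\nu(\{\xi_j\})\le\|\kappa_j\|_\infty$ and $\nu(\{x_*\})\le0$. Positivity of $\lambda_1$ gives $\nu(\{\xi_j\})\ge-\|\kappa_j\|_\infty$ and $\nu(\{x_*\})\ge0$. Proposition 3.4 therefore applies. There is a probability measure $\mathsf P$ such that $\pi$ agrees with $\bar\pi=\int\pi_z\,d\mathsf P$ on $\Sigma'$.

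By (P1), both $\pi-\bar\pi$ and $w$ are multiples of $G_{D_-}(\cdot,x_1)$ in $D_-$. Hence $\pi-\bar\pi-c'w$ vanishes there for some $c'$. By unique continuation, it vanishes in the connected set $O\setminus A$.

By (P2), its boundary values on each $\partial T_k$ are zero almost everywhere for harmonic measure. Recall that $w=0$ on $T_k$, and apply (P1) in the interior of $T_k$. This gives

$$\pi=\bar s_k-\tau^{-1}G_{T_k}y\quad\text{there},\qquad\bar s_k=\int s_k\,d\mathsf P. \tag{4.7}$$

*Step 3: the state vanishes on $F$.* On $T=T_k$, put

$$\varphi_1=\operatorname{Proj}_{[0,2]}\pi-(\bar s_k)_+,\qquad\varphi_2=\operatorname{Proj}_{[-2,2]}\vartheta+(\bar s_k)_+,\qquad\vartheta'=\vartheta+(\bar s_k)_+.$$

By (2.2), $-\Delta y=\frac\tau\alpha(\varphi_1+\varphi_2)$. Let $\phi=\min(|\vartheta'|,1)$. Since $|\bar s_k|\le1$, the function $\varphi_2$ has the sign of $\vartheta'$, and $\phi\le|\varphi_2|\le3\phi$. From (4.7) and (3.1),

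$$\|\varphi_1\|_\infty\le\frac1{8|T|}\int_T|\varphi_1+\varphi_2|,\qquad\text{so}\qquad\|\varphi_1\|_\infty\le\frac3{7|T|}\int_T\phi.$$

By (4.6), $\int_T(\varphi_1+\varphi_2)\vartheta'\le0$. Therefore

$$\int_T\phi|\vartheta'|\le\frac3{7|T|}\int_T\phi\int_T|\vartheta'|\le\frac37\int_T\phi|\vartheta'|.$$

The last step is Chebyshev's integral inequality, which applies because $\phi$ is a nondecreasing function of $|\vartheta'|$. It follows that $\vartheta'=\varphi_1=\varphi_2=0$. Thus $y=0$ everywhere, and

$$\vartheta=-(\bar s_k)_+,\qquad\sigma_1=-\sigma_2=\tfrac\tau\alpha(\bar s_k)_+\quad\text{a.e. on }T_k. \tag{4.8}$$

*Step 4: the mixture is a point mass.* We now have $\tau\vartheta=S(\lambda_2-\tau\lambda_2^*)$, and $\lambda_2^*$ has no mass in $O$. Facts (P1) and (P2), with Step 1 and (4.8), give

$$\vartheta(x')\ge-\sum_{k\ge1}h_k(x')\,(\bar s_k)_+.$$

On the other hand, $\sigma_2=0$ on $D_+$ means that $\vartheta\le\max_z\vartheta_z$ a.e. there. Both sides are continuous near $x'$. By (3.5),

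$$\vartheta(x')\le-c_*=-\sum_{k\ge1}h_k(x')\int(s_k)_+\,d\mathsf P.$$

Every $h_k(x')$ is positive, and $(\bar s_k)_+\le\int(s_k)_+\,d\mathsf P$. Equality must therefore hold for each $k$. So no $s_k$ takes both a positive and a negative value on the support of $\mathsf P$. By (3.4), $\mathsf P=\delta_z$ for some $z$. Step 1 and (4.8) now give $u=u^z$. $\square$

*Proof of Theorem 2.2.* Lemma 4.1 and Propositions 4.3 and 4.4 give

$$E=\{u^V\}\cup\{u^z:z\in Z\}.$$

The union is disjoint, because $y(u^V)(0)>0=y(u^z)(0)$. This proves (a). The strategy $u^V$ minimizes $\Phi$ over $U$ and has zero penalty, which proves (b). Every pair of multipliers at $u^z$ satisfies $\lambda_1(\{0\})>0=\lambda_2(\{0\})$, which proves (c). $\square$

## 5 Examples and Limitations

**Example 5.1.** For each $n\ge2$, a finite $Z$ gives a two-player game with exactly $n$ equilibria. An obstacle below all attainable states gives $n=1$, which corresponds to $Z=\emptyset$. The Cantor set gives uncountably many equilibria, no two of which lie in the same component.

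**Example 5.2.** The Hilbert cube gives an infinite-dimensional component. The pseudo-arc gives a component with more than one point that contains no arc. Thus even a connected family of equilibria need not be traceable by continuation. In contrast, a discretization with finitely many variables and linear constraints has an equilibrium set that is a finite union of polyhedra.

**Remark 5.3.** In the games of Theorem 2.2, only $u^V$ satisfies the common-multiplier system (2.10)–(2.13) of [9]. The necessity statement in [9, Remark 2.12] must therefore be restricted to variational equilibria. Allowing arbitrary positive Rosen weights recovers no further equilibrium.

**Remark 5.4.** The construction uses a ball, a nonsmooth obstacle, and control bounds that are square integrable but unbounded. It makes no claim about generic data or about $d=1$. It also always produces the isolated point $u^V$. Whether every nonempty compact metrizable space without isolated points occurs as the *entire* equilibrium set is not decided here.
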